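# Temporary Example Memory for Infinite Languages: A Separation and a Linear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with bounded example memory ($Bem_k$) may store up to $k$ of the examples it has seen. A learner with temporary example memory ($Tem_k$) must also eventually discard every example that stops being presented. Jain, Lange, Moelius, and Zilles proved that, on classes of infinite languages, the two models coincide when the memory size is unrestricted. They also proved that two temporary examples can replace one permanent example. They left the other comparisons between fixed sizes open.

We prove two results. First, for every $k\ge 1$, some indexable class of infinite languages is $Bem_k$-learnable but not $Tem_k$-learnable. Second, every $Bem_k$-learnable indexable class of infinite languages is $Tem_m$-learnable, where $m\le 9k-1$ and $m=(5+o(1))k$. The second result extends to every class admitting a suitable computable colouring.

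*Key words:* Inductive inference, incremental learning, temporary memory, Hadamard codes

---

A learner that processes a stream of data can usually afford to keep only a few of the items it sees. It may also be unable to keep any one item forever. It is natural to ask how much additional space makes up for this second limitation.

In Gold's framework of language identification [Gol67], the first limitation is captured by the bounded example memory model of Lange and Zeugmann [LZ96] (see also [CJLZ99]). The second is captured by the temporary example memory model, introduced by Lange, Moelius, and Zilles [LMZ08] and developed by Jain, Lange, Moelius, and Zilles [JLMZ10]. More recently, Kleinberg, Mehrotra, Saberi, and Velegkas [KMSV26] compared sliding windows with adaptively chosen buffers for the different task of language generation.

When finite languages are allowed, no amount of additional space compensates for having to forget [JLMZ10, Theorem 17]. For classes of infinite languages, the main theorem of [JLMZ10, Section 4] says that *unbounded* temporary memory does compensate. The simulation behind that theorem gives no bound on the number of stored examples, even if the original learner stores only two. To our knowledge, the only known bound concerns learners that store a single example, and it has been open whether any additional space is ever necessary [JLMZ10, Problem 27].

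We show that additional space is necessary for every memory size $k$ (Theorem 4). We then show that, for indexable classes and many others, a number of temporary examples linear in $k$ is sufficient (Theorem 9). Figure 1 compares these results with the earlier ones. We do not determine the exact number for $k\geq 2$, and the upper bound does not cover all classes of infinite languages (see Problem 11).

| | From [JLMZ10] | With this paper |
|---|---|---|
| $k=1$ | $1\le\mu(1)\le 2$ | $\mu(1)=2$ |
| $k\ge2$ | $k\le\mu(k)\le\infty$ | $k+1\le\mu(k)\le\min\{9k-1,\ (5+o(1))k\}$ |

*Fig. 1. Bounds on $\mu(k)$, the least $m$ such that every $Bem_k$-learnable indexable class of infinite languages is $Tem_m$-learnable.*

## 1 Preliminaries

For background on computability, see [Rog67]. We write $\mathbb N=\{0,1,2,\ldots\}$. A *language* is a subset of $\mathbb N$, and $(W_p)_{p\in\mathbb N}$ is an acceptable numbering of the computably enumerable languages. Finite objects are coded as numbers. We fix a 1-1 computable function $\mathrm{pad}$ with $W_{\mathrm{pad}(p,u)}=W_p$ for all $p$ and $u$. We also fix a computable $\pi:\mathbb N\to\mathbb N$ that takes every value infinitely often.

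A class of languages is *indexable* if it can be written as $\{L_j\mid j\in\mathbb N\}$ with "$x\in L_j$" decidable in $x$ and $j$ [Ang80].

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it, where $\#$ is a pause symbol. A *text* for $L$ is an infinite sequence with content $L$. The length of a finite sequence $\sigma$ is $|\sigma|$, and $\cdot$ denotes concatenation.

A *Hadamard matrix* is a square matrix with entries $\pm1$ and pairwise orthogonal rows. Its columns are then pairwise orthogonal too, and its order, if greater than $2$, is a multiple of $4$. For $k\ge 1$, let $h(k)$ be the least order of a Hadamard matrix that is at least $4k+4$.

Hadamard matrices exist of order $2^a$ for every $a$ (Sylvester), and of order $q+1$ for every prime $q\equiv3\pmod 4$ (Paley); see [MS77, Chapter 2]. Together with the prime number theorem for arithmetic progressions, these facts give

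$$h(k)\le 8k\qquad\text{and}\qquad h(k)=(4+o(1))k. \tag{1}$$

## 2 Bounded (*Bem*) and temporary (*Tem*) example memory

A *state* is a pair $\langle p,X\rangle$ consisting of a *conjecture* $p\in\mathbb N$ and a finite *memory* $X\subseteq\mathbb N$. A *learner* $M$ has an initial state with empty memory, and a partial computable rule that maps a state and an input from $\mathbb N\cup\{\#\}$ to the next state. We write $M(\sigma)$ for the state reached on $\sigma$.

**Definition 1 ([LZ96, JLMZ10])** Let $k\ge1$. For a text $t=(x_i)_{i\in\mathbb N}$, write $\langle p_i,X_i\rangle=M(x_0\ldots x_{i-1})$. The learner $M$ *$Bem_kTxt$-identifies* $L$ if the following hold on every text $t$ for $L$.

- (i) All the states $\langle p_i,X_i\rangle$ are defined.
- (ii) The sequence $(p_i)_{i\in\mathbb N}$ converges to some $p$ with $W_p=L$.
- (iii) For each $i$, $X_{i+1}\subseteq X_i\cup\{x_i\}$ and $|X_{i+1}|\le k$.

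It *$Tem_kTxt$-identifies* $L$ if the following holds as well.

- (iv) Every number occurring only finitely often in $t$ belongs to only finitely many $X_i$.

$Bem_kTxt$ and $Tem_kTxt$ consist of the classes whose members are all identified, in the respective sense, by a single learner. Omitting the size bound gives $Bem_*Txt$ and $Tem_*Txt$.

One may strengthen (iv) by forbidding any number to stay in memory forever, however often it is presented. This leaves the learnable classes unchanged [JLMZ10, Proposition 14]. Our lower bound uses only (iv), and the learner built for our upper bound meets the stronger condition.

The following results are our starting point.

**Theorem 2 (Jain, Lange, Moelius, and Zilles [JLMZ10, Theorems 23 and 26])** Let $\mathcal L$ be a class of infinite languages.

- (a) $\mathcal L\in Bem_*Txt$ if and only if $\mathcal L\in Tem_*Txt$.
- (b) If $\mathcal L\in Bem_1Txt$, then $\mathcal L\in Tem_2Txt$.

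For finite memory sizes, the questions left open by those authors are as follows.

**Problem 3 ([JLMZ10, Problem 27])**

- (a) Does $Bem_1Txt-Tem_1Txt$ contain a class of infinite languages?
- (b) For $2\le k\le m$, does $Bem_kTxt-Tem_mTxt$ contain such a class?

## 3 Forgetting requires additional memory

This section answers Problem 3(a), and every case $m=k$ of Problem 3(b), in the affirmative.

The witnessing class forces a learner to know the $k$ greatest examples in a certain linear order. As in [LZ96] and [JLMZ10, Theorems 15 and 17], this is enforced by markers that reveal everything about the target except a few large elements.

The new ingredient is an order in which infinitely many fresh examples can arrive below the current maximum. A temporary learner must then discard the maximum and represent it by another example. That example may also be needed to represent itself.

**Theorem 4** For each $k\ge1$, there is an indexable class of infinite languages in $Bem_kTxt-Tem_kTxt$.

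*Proof.* We use two disjoint kinds of elements. An *$e$-point* is a triple $(e,\ell,n)$ of numbers. A *marker* has the form $[e,D,n]$, where $D$ is a finite set of $e$-points. The $e$-points are linearly ordered by

$$(e,\ell,n)\prec(e,\ell',n')\iff \ell<\ell'\ \text{ or }\ [\ell=\ell'\text{ and }n>n'].$$

In this proof, "above", "below", and "greatest" refer to $\prec$. For a finite sequence $\alpha$ of $e$-points, let $\mathrm{top}(\alpha)$ be the set of its $k$ greatest elements, or its whole content if that has fewer than $k$ elements.

Suppose $D$ and $E$ are finite sets of $e$-points, $|E|\le k$, and each element of $E$ is above each element of $D$. For such $D$ and $E$, let

$$Q(e,D,E)=D\cup E\cup\{[e,D,n]\mid n\in\mathbb N\}.$$

Let $(N_e)_{e\in\mathbb N}$ be an effective list of all learners. For each $e$, we define a language $Z_e=\{z_n\mid n\in\mathbb N\}$, where $z_n=(e,\ell_n,n)$.

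Let $\ell_0=0$. Given $z_0,\ldots,z_n$, put $\ell=\ell_n$ and test the following decidable condition.

> $(\ast)$ For every sequence $\sigma$ over $\{z_0,\ldots,z_{\ell-1}\}$ with $|\sigma|\le\ell$, there is an $r$ with $\ell\le r\le n$ such that the state $N_e(\sigma\cdot z_0\ldots z_r)$ is computed within $n$ steps and its memory is disjoint from $\{z_0,\ldots,z_\ell\}$.

If $(\ast)$ holds, let $\ell_{n+1}=n+1$. Otherwise, let $\ell_{n+1}=\ell$.

For each value $\ell$ taken by $(\ell_n)_{n\in\mathbb N}$, call $\{z_n\mid \ell_n=\ell\}$ a *level*, and call $z_\ell$ its *leader*. The leader is the greatest element of its level, and each level lies above all earlier levels.

Let $\mathcal L$ consist of all the languages $Z_e$ and $Q(e,D,E)$. They are infinite and uniformly decidable, so $\mathcal L$ is an indexable class of infinite languages.

*Claim 1.* $\mathcal L\in Bem_kTxt$.

*Proof of Claim.* The learner's memory $X$ holds the $k$ greatest points seen so far. Once it has seen an $e$-point, and while it has seen no marker, it conjectures a fixed index for $Z_e$.

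After seeing a marker $[e,D,n]$, it keeps $(e,D)$ in its conjecture by padding. From then on it conjectures an index, computed from $(e,D,X)$, for $D\cup X\cup\{[e,D,n]\mid n\in\mathbb N\}$. On a text for $Q(e,D,E)$, the memory converges to a set $X$ with $E\subseteq X\subseteq D\cup E$. Hence the conjectures converge to a correct index. □ (*Claim 1*)

Suppose now, for a contradiction, that $N=N_e$ $Tem_kTxt$-identifies $\mathcal L$.

*Claim 2.* $Z_e$ has infinitely many levels, and hence each level is finite.

*Proof of Claim.* Suppose $z_\ell$ is the last leader. For each of the finitely many $\sigma$ considered in $(\ast)$, the sequence $\sigma\cdot z_0z_1\ldots$ is a text for $Z_e$ in which every element occurs finitely often. By (iv), the memory of $N$ on this text is eventually disjoint from $\{z_0,\ldots,z_\ell\}$. Thus $(\ast)$ holds for some $n\ge\ell$, and $z_{n+1}$ is a later leader. □ (*Claim 2*)

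*Claim 3.* If $\alpha$ and $\beta$ are finite sequences over $Z_e$ and $N(\alpha)=N(\beta)$, then $\mathrm{top}(\alpha)=\mathrm{top}(\beta)$.

*Proof of Claim.* Suppose $\mathrm{top}(\alpha)\ne\mathrm{top}(\beta)$. Let $y$ be the greatest point occurring in exactly one of the two sequences, say in $\alpha$. Both sequences contain the same set $E$ of points above $y$. Moreover $|E|<k$, since otherwise their top sets would agree.

Let $D$ be the set of points below $y$ that occur in either sequence, and let $t$ be a text for $Q(e,D,E)$. Then $\alpha\cdot t$ is a text for $Q(e,D,E\cup\{y\})$, and $\beta\cdot t$ is a text for $Q(e,D,E)$. These languages differ, yet $N$ has the same final conjecture on both texts. □ (*Claim 3*)

By the locking sequence argument of Blum and Blum [BB75], there is a sequence $\sigma$ over $Z_e$ such that no extension of $\sigma$ over $Z_e$ changes the conjecture of $N$. (Otherwise, by alternately forcing a change and appending the next $z_n$, one obtains a text on which $N$ diverges.) Let $B$ be the memory of $N(\sigma)$.

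By Claim 2, we can choose $k+2$ levels whose leaders $z_\ell$ satisfy $\ell\ge|\sigma|$ and $\mathit{content}(\sigma)\subseteq\{z_0,\ldots,z_{\ell-1}\}$. Let $P$ be the union of these levels, and put

$$V=B\cup\{a\in P\mid a\text{ is not a leader}\}.$$

Since $|B|\le k$,

$$|V|\le|P|-2. \tag{2}$$

*Claim 4.* For each $a\in P$, there is an extension $\alpha_a$ of $\sigma$ over $Z_e$ whose greatest element is $a$, and such that the memory of $N(\alpha_a)$ is contained in $V$.

*Proof of Claim.* If $a$ is not a leader, take $\alpha_a=\sigma\cdot a$.

If $a$ is a leader $z_\ell$, take $\alpha_a=\sigma\cdot z_0\ldots z_r$, where $r$ is supplied by $(\ast)$ at the end of that level. The resulting memory is contained in $\{z_{\ell+1},\ldots,z_r\}$, which is a subset of $V$. □ (*Claim 4*)

For a finite set $F$ of points, let $\vec F$ list $F$ in increasing order.

*Claim 5.* There is a set $F\subseteq Z_e$ of $k-1$ points above $P$ such that, for every $a\in P$, the memory of $N(\alpha_a\cdot\vec F)$ contains $F$.

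*Proof of Claim.* For $k=1$, take $F=\emptyset$. For $k\ge2$, let $H\subseteq Z_e$ consist of $s$ points above $P$, and let $F$ range over the $(k-1)$-element subsets of $H$.

Fix $a\in P$. All the states $N(\alpha_a\cdot\vec F)$ have the same conjecture, and $\mathrm{top}(\alpha_a\cdot\vec F)=F\cup\{a\}$. By Claim 3, different sets $F$ give different memories.

A memory that does not contain its set $F$ consists of a subset of $V$ and at most $k-2$ elements of $H$. So at most $2^{|V|}(s+1)^{k-2}$ sets $F$ fail for $a$. For large $s$,

$$|P|\,2^{|V|}(s+1)^{k-2}<\binom{s}{k-1},$$

and hence some $F$ fails for no $a$. □ (*Claim 5*)

Fix such an $F$. The memory of each state $N(\alpha_a\cdot\vec F)$ consists of $F$ and at most one element of $V$. By (2), there are at most $|P|-1$ such memories. Hence there are distinct $a,b\in P$ with $N(\alpha_a\cdot\vec F)=N(\alpha_b\cdot\vec F)$. The corresponding top sets are $F\cup\{a\}$ and $F\cup\{b\}$, contradicting Claim 3. □ (*Theorem 4*)

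In particular, the number $2$ in Theorem 2(b) is optimal.

## 4 Linearly many temporary examples suffice

This section proves a version of Theorem 2(a) with bounded memory. It applies to the following classes.

**Definition 5** A class $\mathcal L$ is *colourable* if there is a computable $c:\mathbb N\to\mathbb N$ such that, for each $L\in\mathcal L$ and each $a\in\mathbb N$, infinitely many $x\in L$ have $c(x)=a$. We call $c(x)$ the *colour* of $x$.

**Proposition 6** A class $\mathcal L$ of infinite languages is colourable in each of the following cases.

- (a) $\mathcal L$ is contained in an indexable class.
- (b) $\mathcal L$ is contained in a uniformly computably enumerable family of infinite languages.

*Proof.* For (a), let $(L_j)_{j\in\mathbb N}$ be the indexing, and regard each number as a request $(j,a,b)$. Process $x=0,1,2,\ldots$ in turn. If some unserved request $(j,a,b)$ with code at most $x$ has $x\in L_j$, serve the least such request by setting $c(x)=a$. Otherwise, set $c(x)=0$.

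If $L_j$ is infinite, every request $(j,a,b)$ is served, because only finitely many elements go to requests with smaller codes. Letting $b$ vary gives infinitely many elements of $L_j$ with colour $a$.

For (b), thin each enumeration by keeping only the elements larger than all earlier ones. This gives uniformly decidable infinite subsets of the given languages. A colouring for these subsets, obtained from (a), also works for $\mathcal L$. □ (*Proposition 6*)

The idea of letting a suitably labelled example stand for another example comes from [JLMZ10, Lemma 25 and Theorem 26]. With one permanent example, the size of the simulating memory shows whether such a stand-in is present. With several, the memory is an unordered mixture of stand-ins and ordinary examples, and the ordinary examples may look like stand-ins.

Our learner resolves this by maintaining an ever-growing *log* that records what stands for what. The log is encoded in the colours of a bounded reserve of examples. The encoding tolerates the presence of $k$ arbitrary further examples, and it can be extended while the reserve is being replaced.

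We need two technical lemmas. The first lists standard properties of the Hadamard code.

**Lemma 7** Let $n=4d$ be the order of a Hadamard matrix, and let $I=\{0,\ldots,n-1\}$. There is a family $\mathcal C$ of subsets of $I$ with the following properties.

- (a) $|U-U'|\ge d$ for all distinct $U,U'\in\mathcal C$.
- (b) For each $i\in I-\{0\}$, at least $2d-1$ members of $\mathcal C$ omit $i$ and contain $0$, and at least $2d-1$ members omit both $i$ and $0$.

*Proof.* Negate columns so that the first row is constant. The signs in each other row split $I$ into two halves of size $2d$. Let $\mathcal C$ consist of all these halves. The two halves of one row are disjoint, and by orthogonality, halves of different rows share exactly $d$ elements. This gives (a).

Columns $0$ and $i$ differ in $2d$ rows, and they agree in $2d-1$ rows other than the first. Taking from each of these rows the half that omits $i$ gives (b). □ (*Lemma 7*)

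Fix $k\ge1$, and let $n=4d=h(k)$, so that $d>k$. Fix $I$ and $\mathcal C$ as in Lemma 7.

A *log* is a finite word $w=U_1\ldots U_s$ over $\mathcal C$ in which adjacent letters differ. The empty log is $\lambda$. Through a computable bijection, we identify colours with pairs $(v,i)$, where $v$ is a log and $i\in I$. Each log assigns a colour to each position $i\in I$ by

$$\mathrm{cell}(\lambda,i)=(\lambda,i),\qquad
\mathrm{cell}(wU,i)=\begin{cases}\mathrm{cell}(w,i),&\text{if }i\in U;\\ (wU,i),&\text{if }i\notin U.\end{cases} \tag{3}$$

Thus $\mathrm{cell}(w,i)$ always has the form $(v,i)$ with $v$ a prefix of $w$. Put

$$\Delta(w)=\{\mathrm{cell}(w,i)\mid i\in I\},\qquad \Gamma(wU)=\{\mathrm{cell}(wU,i)\mid i\in U\},\qquad\Gamma(\lambda)=\emptyset .$$

A finite set $S$ of coloured examples *fits* $w$ if every colour in $\Gamma(w)$ occurs in $S$, and at most $k$ elements of $S$ have a colour outside $\Delta(w)$.

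**Lemma 8** A finite set fits at most one log of length at least $2$.

*Proof.* Suppose $S$ fits two such logs, $w$ and $w'$. Then

$$|\Gamma(w)-\Delta(w')|\le k\qquad\text{and}\qquad|\Gamma(w')-\Delta(w)|\le k. \tag{4}$$

Write $w=vU$ and $w'=v'U'$, and let $T$ be the last letter of $v$. For each $i\in U-T$, we have $\mathrm{cell}(w,i)=(v,i)\in\Gamma(w)$. By Lemma 7(a), there are more than $k$ such $i$. By (4), one of these colours lies in $\Delta(w')$, so $v$ is a prefix of $w'$. Symmetrically, $v'$ is a prefix of $w$.

Assume $w\ne w'$ and, without loss of generality, $|w|\le|w'|$. Then either $v'=v$ or $v'=w$. In both cases $U\ne U'$, and $w'$ is not a prefix of $w$.

For each $i\in U-U'$, the only colour in $\Delta(w')$ with second component $i$ is $(w',i)$. This differs from $\mathrm{cell}(w,i)$, which lies in $\Gamma(w)$. Hence $|\Gamma(w)-\Delta(w')|\ge d>k$, contradicting (4). □ (*Lemma 8*)

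We can now prove the main result.

**Theorem 9** Let $k\ge1$ and $m=h(k)+k-1$. Every colourable class in $Bem_kTxt$ belongs to $Tem_mTxt$.

*Proof.* Let $c$ witness that $\mathcal L$ is colourable, and let $M$ $Bem_kTxt$-identify $\mathcal L$. We first describe a procedure that runs $M$ on a rearranged text. We then show that a $Tem_m$-learner can carry out this procedure.

Logs are interpreted as follows. For $w=U_1\ldots U_s$, let $s_1<\cdots<s_q$ be the indices of the letters that omit $0$. Call $g_j=\pi(s_j)$ the *$j$-th proxy*, and let $G(w)=\{g_1,\ldots,g_q\}$. Define

$$\mathrm{val}_w(y)=\begin{cases}\pi(j),&\text{if }j\text{ is least with }y=g_j;\\ y,&\text{if }y\notin G(w).\end{cases}$$

Intuitively, a stored example $y$ stands for $\mathrm{val}_w(y)$.

The procedure maintains four objects, all initially empty:

- a log $w$;
- a *reserve* $R$ of examples whose delivery to $M$ has been postponed;
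- a set $Y$ of *tokens*, which represent the memory of $M$;
- the sequence $\rho$ of examples delivered to $M$ so far.

Throughout, $\langle p,A\rangle$ denotes the current value of $M(\rho)$, and $S$ denotes $R\cup Y$. Each input is handled by one round, as in Figure 2.

> **Subroutine** $\mathrm{feed}(z,y)$. Append $z$ to $\rho$, thereby updating $\langle p,A\rangle$. Replace $Y$ by $\{y'\in Y\mid \mathrm{val}_w(y')\in A-\{z\}\}$. Then, if $z\in A$, add $y$ to $Y$.
>
> **Round on input $x$.**
>
> 1. If $x=\#$ or $x\in S\cup G(w)$, end the round.
> 2. If $c(x)\notin\Delta(w)$, call $\mathrm{feed}(x,x)$. Otherwise, add $x$ to $R$; if $R$ now has two elements of colour $c(x)$, remove the larger one, $r$, and call $\mathrm{feed}(r,r)$.
> 3. If $|R|<n$, end the round. Otherwise, let $s=|w|$ and, for each $i\in I$, let $r_i$ be the element of $R$ with colour $\mathrm{cell}(w,i)$. Choose the first $U\in\mathcal C$ such that
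>    - (α) $1+(s\bmod(n-1))\notin U$;
>    - (β) $0\notin U$ if and only if $r_0=\pi(s+1)$;
>    - (γ) $U$ differs from the last letter of $w$, if there is one;
>    - (δ) no element of $Y$ has a colour with first component $wU$.
>
>    Replace $w$ by $wU$.
> 4. For each $i\in I-U$ with $i\ne0$, in increasing order, remove $r_i$ from $R$ and call $\mathrm{feed}(r_i,r_i)$.
> 5. If $0\notin U$, then $r_0$ is the newest proxy, say the $j$-th. In this case, remove $r_0$ from $R$ and, if $\pi(j)\in A\cup G(w)$, call $\mathrm{feed}(\pi(j),r_0)$.

*Fig. 2. The procedure in the proof of Theorem 9.*

Fix $L\in\mathcal L$ and a text for $L$. The only number that can enter $S$ during a round is that round's input. In particular, $S$ always consists of examples already presented.

*Claim 1.* Every round is well defined and terminates. Initially, and after every round, the following hold.

- (a) $R$ is disjoint from $Y\cup G(w)$, and $|R|<n$.
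- (b) $\mathit{content}(\rho)\cup R\cup G(w)$ is the set of examples presented so far.
- (c) $\mathrm{val}_w$ maps $Y$ bijectively onto $A$. In particular, $|Y|\le k$.
- (d) $R$ consists of the least element of $S$ of each colour in $\Delta(w)$ that occurs in $S$. Every colour in $\Gamma(w)$ occurs in $S$.

*Proof of Claim.* The assertions hold initially, and we proceed by induction.

Every example fed to $M$ is the current input or lies in $R\cup A\cup G(w)$, so it has already been presented. Thus $\rho$ remains an initial segment of a text for $L$. It follows that $M(\rho)$ is defined and that $M$ obeys (iii). Consequently, a call $\mathrm{feed}(z,y)$ preserves (c) whenever $\mathrm{val}_w(y)=z$.

Step 1 skips only pauses and examples presented earlier.

In step 2, the example fed, if any, is outside $G(w)$, so it is its own value. A token added in this step either has a colour outside $\Delta(w)$, or exceeds the reserve element of its colour. If $c(x)\in\Delta(w)$ and $R$ previously had no element of this colour, then by (d), neither did $S$. So step 2 preserves all the assertions, except possibly $|R|<n$.

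Suppose $|R|=n$ in step 3. By (d), all the $r_i$ exist. By Lemma 7(b), at least $2d-1$ sets satisfy (α) and (β). Condition (γ) excludes at most one of them, and (δ) excludes at most $|Y|\le k$. Since $2d-2-k\ge k\ge1$, a suitable $U$ exists.

If $0\in U$, extending the log changes neither $G(w)$ nor $\mathrm{val}_w$. If $0\notin U$, then by (β) the extension adds exactly $r_0$ to $G(w)$. By (a), $r_0$ was neither a token nor a proxy. So all tokens keep their values, and $r_0$ receives the value $\pi(j)$. Thus the calls in steps 4 and 5 preserve (c).

Each element leaving $R$ is either appended to $\rho$ or has just joined $G(w)$. Hence (b) is preserved. At the end of the round $R=\{r_i\mid i\in U\}$, and (a) holds.

It remains to check (d) for the new log. For $i\in U$, the colour at position $i$ is unchanged, and $r_i$ is still the least element of $S$ with this colour. For $i\notin U$, the colour at position $i$ is new. By (δ), no former token has this colour. By (3), no former reserve element has it. So it does not occur in $S$. □ (*Claim 1*)

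*Claim 2.* The log is extended infinitely often.

*Proof of Claim.* Suppose $w$ is eventually constant. For each colour in $\Delta(w)$, the language $L$ has infinitely many elements of that colour. One of them is therefore first presented after $w$ has stabilised. Step 1 does not skip it, and from then on $R$ contains an element of that colour. So $|R|$ eventually reaches $n$, and the log is extended again. □ (*Claim 2*)

*Claim 3.* Infinitely many proxies are created, and each number belongs to $R$ during only finitely many rounds.

*Proof of Claim.* Suppose only finitely many letters omit $0$. Then $\mathrm{cell}(w,0)$ is eventually constant. By Claim 2, $R$ eventually contains an element of this colour, and afterwards that element can only be replaced by a smaller one. It therefore stabilises at some $g$. There are arbitrarily large $s$ with $\pi(s+1)=g$, so Claim 2 and (β) yield arbitrarily late letters that omit $0$. This contradiction proves the first assertion.

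By (α), every position other than $0$ is also omitted by infinitely many letters. Once a letter with index greater than $|v|$ omits $i$, the colour $(v,i)$ never again belongs to $\Delta(w)$. Claim 1(d) now gives the second assertion. □ (*Claim 3*)

*Claim 4.* In the limit, $\rho$ is a text for $L$.

*Proof of Claim.* Only elements of $L$ are fed to $M$. Conversely, let $z\in L$. By Claims 1(b) and 3, $z$ eventually belongs to $\mathit{content}(\rho)\cup G(w)$.

Suppose $z$ enters $G(w)$. By Claim 3, some later round creates a proxy whose number $j$ satisfies $\pi(j)=z$. Step 5 of that round feeds $z$ to $M$. □ (*Claim 4*)

*Claim 5.* No number stays in $S$ forever.

*Proof of Claim.* Suppose $y\in S$ after every sufficiently late round. By Claim 3, from some round on $y$ lies in $Y$ and never in $R$. Its value $z=\mathrm{val}_w(y)$ is then constant. Moreover, $y$ is never again the second argument of a call to $\mathrm{feed}$: it is not in $R$, and step 1 skips it whenever it is the input. So $y$ cannot return to $Y$ once it is removed.

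Consider a later round that creates a proxy whose number $j$ satisfies $\pi(j)=z$. When step 5 begins, $y$ must still be in $Y$, so $z\in A$. The procedure therefore calls $\mathrm{feed}(z,r_0)$ with $r_0\ne y$. This call removes $y$, a contradiction. □ (*Claim 5*)

Now define a learner $M'$ as follows. Its memory is $S$. Its conjecture is $\mathrm{pad}(p,w)$ while $|w|<2$, and $\mathrm{pad}(p,\bot)$ afterwards, where $\bot$ is a fixed object that is not a log.

*Claim 6.* The next state of $M'$ is computable from its current state and the current input.

*Proof of Claim.* The conjecture yields $p$, and it yields $w$ if $|w|<2$. Otherwise, $S$ fits $w$ by Claim 1(c) and (d). Fitting is decidable, so by Lemma 8 a search through the logs of length at least $2$ finds $w$.

From $w$ and $S$, Claim 1(d) gives $R$. Then $Y=S-R$ and $A=\mathrm{val}_w(Y)$. A round uses $\rho$ only through the state $\langle p,A\rangle$, so these data suffice to execute it. □ (*Claim 6*)

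By Claim 1, $|S|\le(n-1)+k=m$ after each round, and only the current input can enter $S$. By Claim 4, $p$ converges to an index for $L$. By Claim 2, the padding is eventually constant, so the conjectures of $M'$ also converge to an index for $L$. Finally, Claim 5 implies (iv), since a discarded example can return only by being presented again. Thus $M'$ $Tem_mTxt$-identifies $\mathcal L$. □ (*Theorem 9*)

Recall the function $\mu$ from Figure 1.

**Corollary 10**

- (a) For each $k\ge1$, $\;k+1\le\mu(k)\le 9k-1$. Moreover, $\mu(1)=2$ and $\mu(k)\le(5+o(1))k$.
- (b) If a Hadamard matrix of order $4k+4$ exists, then $\mu(k)\le5k+3$.
- (c) A colourable class belongs to $\bigcup_{k\ge1}Bem_kTxt$ if and only if it belongs to $\bigcup_{k\ge1}Tem_kTxt$.

*Proof of Corollary.* The lower bound is Theorem 4, and $\mu(1)\le2$ follows from Theorem 2(b). The other upper bounds follow from Proposition 6(a), Theorem 9, and (1). Part (c) follows from Theorem 9 and the inclusion $Tem_kTxt\subseteq Bem_kTxt$. □ (*Corollary 10*)

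Not every learnable class of infinite languages is colourable. Consider the class of all infinite $L$ with $W_{\min L}=L$. If a computable $c$ takes the value $0$ infinitely often, the recursion theorem gives an $e$ with $W_e=\{e\}\cup\{x>e\mid c(x)=0\}$. This language belongs to the class and has at most one element of colour $1$.

The following parts of Problem 3(b) therefore remain open.

**Problem 11** Let $k\ge2$.

- (a) What is $\mu(k)$? In particular, is $\mu(k)=k+1$?
- (b) Does every class of infinite languages in $Bem_kTxt$, colourable or not, belong to $Tem_mTxt$ for some finite $m$?

## 5 Conclusion

On indexable classes of infinite languages, the obligation to forget reduces learning power at every fixed memory size. A constant-factor increase in memory always makes up for the loss. In particular, learnability of such a class with some bounded number of examples does not depend on whether examples may be kept forever.

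The proof of Theorem 9 uses colourability only in Claim 2, to ensure that postponed examples are eventually delivered. For an arbitrary class, one could instead compute a colouring from the current conjecture, as in [JLMZ10, Lemma 25]. If that conjecture is wrong, however, the reserve may never fill, and it may hold the very example needed to correct the conjecture. Extending the method to Problem 11(b) would require a way around this difficulty.
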